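# TIME-DOMAIN DECOMPOSITION WITH SATURATED TRANSMISSION CONDITIONS FOR OPTIMAL CONTROL OF SEMILINEAR HYPERBOLIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the time-domain decomposition of Lagnese and Leugering for one-dimensional semilinear hyperbolic systems. The known convergence theorem needs unconstrained distributed controls in all equations and cost weights that dominate the nonlinearities. We remove these requirements by saturating the adjoint state at an explicit barrier in one transmission condition. The nonlinearities and state costs must have bounded Lipschitz derivatives, but these may be arbitrarily large. The controls enter linearly with a quadratic cost, may satisfy convex constraints, and may act on the boundary only. For a sufficiently fine partition with $K$ breakpoints, under-relaxation, and a transmission parameter $\beta\le c/K^2$, the local problems are strongly convex. From every bounded initial guess, the interface jumps and stationarity defects are then square summable. Under a Łojasiewicz inequality the entire sequence converges, and the rate is geometric if the reduced cost is strongly convex. Without saturation, we obtain a geometric rate for convex costs, nearly affine dynamics, and a bounded optimal adjoint, whenever the iterates exist. An example shows that, in general, the unsaturated iteration can cycle for every $\beta$.

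*2020 Mathematics Subject Classification.* 49M27, 49M05, 49K20, 35L50.

*Key words and phrases.* Time-domain decomposition, Semilinear hyperbolic systems, Boundary control, Control constraints, Nonconvex optimization.

## 1. INTRODUCTION

Parallel-in-time methods split the horizon of an evolution problem into subintervals and restore continuity at the breakpoints iteratively. The parareal scheme [16] is the best-known example, and a related approach to optimal control is given in [10]. Lagnese and Leugering [13, 14] decompose the optimality system by exchanging the combinations $y\pm\beta p$ of state and adjoint. Each local system then characterizes a "virtual" control problem whose initial state is an additional control.

The closest earlier result is due to Krug, Leugering, Martin, Schmidt, and Weninger [11, Theorem 3], who prove convergence of this method for semilinear hyperbolic systems. Mixed two-point boundary conditions are treated in [12]. The proof in [11] absorbs the nonlinear terms into the cost. It therefore needs distributed tracking, an unconstrained distributed control in every equation, and nonlinearities that are small relative to the weights; see [11, Remarks 8 and 9]. Control constraints are admitted only for linear dynamics [11, Theorem 4], and no rate is given. Convergence for mixed-integer linear-quadratic problems is shown in [9]. Rates for Schwarz methods in time are known for linear transport and parabolic problems [4, 7, 18] and, locally and with overlap, for nonlinear problems in discrete time [19].

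Our aim is a convergence theory that needs neither distributed controls, nor convex state costs, nor small nonlinearities. The main obstacle is the second-order term $\int p\cdot f_{yy}(\delta y,\delta y)$. Estimating it in $L^2$ requires a pointwise bound on $p$, which energy estimates do not supply. We enforce such a bound by saturating the terminal value of each local adjoint. The saturation level is a strict supersolution of the adjoint system. It is thus inactive at every stationary point, and it also yields a maximum principle for the iterated states.

The main result is Theorem 2. It assumes bounded Lipschitz derivatives of the data, short subintervals, a relaxation parameter $\varepsilon\in(0,1)$, and $\beta\le c_0\varepsilon(1-\varepsilon)/K^2$. It shows that the defects in the global optimality system are square summable for every bounded initial guess. Since the problem is nonconvex, this concerns stationarity and not global optimality. Convergence of the entire sequence is proved under a Łojasiewicz inequality, which we verify for two classes of problems.

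Several tools come from optimization. The iteration is a relaxed Douglas–Rachford method [17]. The nonconvex theory in [5, 15, 20] requires one smooth term, which is not available here. We use a Lyapunov function consisting of a Lagrangian and a multiple of the squared fixed-point residual. A function of this kind appears in [6] for nonsmooth nonconvex ADMM. Saturation amounts to an exact $L^1$-penalty [8] and resembles the safeguarding of multipliers [1]. The passage from descent to rates follows [2]. Our contribution is the barrier construction and the estimates that make this approach work for hyperbolic systems, in particular Propositions 1 and 3.

Section 2 states the problem and the basic estimates. Section 3 introduces the method and its virtual control problems. Section 4 contains the main theorem and an a posteriori estimate, and Section 5 derives rates. Section 6 treats the unsaturated iteration, and Section 7 concludes.

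## 2. PROBLEM STATEMENT

Let $H=L^2(0,1)^d$. All $L^2$-norms and inner products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$, where the $\lambda_i\in C^1([0,T]\times[0,1])$ have no zeros. Put $\chi_i(x)=x$ if $\lambda_i>0$ and $\chi_i(x)=1-x$ otherwise. For any $\mathbb R^d$-valued function $z$, the vectors $z^{\rm in}(t)$ and $z^{\rm out}(t)$ collect the traces of $z_i$ at $\chi_i=0$ and $\chi_i=1$, respectively. The diagonal matrices $\Lambda^{\rm in},\Lambda^{\rm out}$ contain the corresponding values of $|\lambda_i|$.

The state system is

$$\partial_ty+A\partial_xy=f(t,x,y)+B(t,x)u,\qquad y^{\rm in}=G(t,y^{\rm out})+D(t)v,\tag{1}$$

with $y(0)=y_{\rm ini}$. With $w=(u,v)$ and $\nu>0$, we minimize

$$J(w,y)=\int_0^T\!\!\int_0^1\ell(t,x,y)\,dx\,dt+\int_0^T\ell^b(t,y^{\rm out})\,dt+\frac\nu2\|w\|^2\tag{2}$$

over $w\in W_{\rm ad}$. We fix $0=T_0<\dots<T_{K+1}=T$ with $K\ge1$ and set $I_k=(T_k,T_{k+1})$. The admissible set is $W_{\rm ad}=\prod_{k=0}^KW_k$, where $W_k$ is a nonempty closed convex set of $L^2$-controls on $I_k$.

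**Assumption 1.**

(i) The functions $y_{\rm ini},B,D$ are bounded and measurable. The functions $f,G,\ell,\ell^b$ are measurable in $(t,x)$ and $C^1$ in $y$. Their values and $y$-derivatives at $y=0$ are bounded, and their $y$-derivatives are uniformly Lipschitz in $y$. Moreover, $f_y$ and $G_y$ are bounded.

(ii) The derivatives $\ell_y,\ell^b_y$ are bounded. The $L^2$-projection onto each $W_k$ maps $L^\infty$-bounded sets to $L^\infty$-bounded sets.

Both parts are in force through Section 5. No rank condition is imposed on $B$ or $D$, so $B=0$ is allowed. The condition on $W_k$ holds for unconstrained controls, for pointwise constraints given by fixed closed convex sets, and whenever $W_k$ is bounded in $L^\infty$.

The optimality system consists of (1), the adjoint system

$$\partial_tp+\partial_x(Ap)=\ell_y(y)-f_y(y)^\top p,\qquad \Lambda^{\rm out}p^{\rm out}=G_y(y^{\rm out})^\top\Lambda^{\rm in}p^{\rm in}-\ell^b_y(y^{\rm out})\tag{3}$$

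with $p(T)=0$, and the condition

$$\mathcal Bp-\nu w\in N_{W_{\rm ad}}(w),\qquad \mathcal Bp:=(B^\top p,\;D^\top\Lambda^{\rm in}p^{\rm in}).\tag{4}$$

Here, $N_{W_{\rm ad}}$ is the normal cone, so (4) says that $w$ is the projection of $\mathcal Bp/\nu$ onto $W_{\rm ad}$.

Solutions are understood along characteristics. A scalar transport equation with $L^2$-data has a unique solution, which is continuous in time with values in $L^2(0,1)$ and has $L^2$-traces. Integration by parts is justified by approximating the data. On an interval $I=(t_0,t_1)\subset(0,T)$ we use

$$\|z\|_E^2=\sup_{t\in I}\|z(t)\|^2+\|z^{\rm in}\|^2+\|z^{\rm out}\|^2,\qquad \|z\|_*^2=\int_I\|z(t)\|^2dt+\|z^{\rm out}\|^2 .$$

Piecewise solutions may have jumps $[z]_k=z(T_k^+)-z(T_k^-)$. Differences are denoted by $\delta z=\hat z-z$.

**Lemma 1.** *Under Assumption 1 (i), systems (1) and (3) are uniquely solvable on $I$ for initial and terminal values in $H$, respectively. Piecewise solutions $y,\hat y$ of (1) with controls $w,\hat w$ satisfy*

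$$\|\delta y\|_E\le C\Big(\|\delta y(t_0)\|+\sum_k\|[\delta y]_k\|+\|\delta w\|\Big).\tag{5}$$

*If $p,\hat p$ are corresponding piecewise solutions of (3) and $p,p^{\rm in}$ are bounded by $M$, then*

$$\|\delta p\|_E\le C\Big(\|\delta p(t_1)\|+\sum_k\|[\delta p]_k\|+(1+M)\|\delta y\|_*\Big).\tag{6}$$

*If $\delta y$ has no jumps, then*

$$\|\delta y\|_*^2\le C\big(\|\delta y(t_0)\|^2+|I|^{1/2}\|\delta w\|^2\big).\tag{7}$$

*The constant $C$ is independent of $I$, the partition, and $\nu$.*

*Proof.* Let $\underline\lambda=\min|\lambda_i|$ and $\overline\lambda=\max|\lambda_i|$. Multiply the $i$th equation of $\partial_tz+A\partial_xz=h$ by $e^{-\gamma t}(1+\Omega\chi_i)z_i$. For $\gamma$ large in terms of $\Omega>0$, this gives

$$\begin{aligned}&e^{-\gamma t}\|z(t)\|^2+\int_{t_0}^te^{-\gamma s}\Big(\frac\gamma2\|z\|^2+\Omega\underline\lambda|z^{\rm out}|^2\Big)ds\\&\qquad\le(1+\Omega)e^{-\gamma t_0}\|z(t_0)\|^2+\int_{t_0}^te^{-\gamma s}\Big((1+\Omega)\|h\|^2+\overline\lambda|z^{\rm in}|^2\Big)ds.\end{aligned}$$

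The Picard map inserts a pair $(y,y^{\rm out})$ into the right-hand sides of (1) and solves the decoupled equations. If first $\Omega$ and then $\gamma$ are chosen large, it is a contraction in the weighted norm given by the integral on the left. The same choice absorbs bounded linear coupling terms. Hence, for a linear system with bounded coefficients, $\|z\|_E$ is bounded by the norms of the initial value and the sources. After time reversal, these statements apply to (3).

By the mean value theorem, $\delta y$ solves such a linear system with sources $B\delta u$ and $D\delta v$. Each jump contributes the solution of the homogeneous system that starts from this jump. Superposition gives (5). Likewise, $\delta p$ solves a linear system with sources $\delta\ell_y-(\delta f_y)^\top p$ and $(\delta G_y)^\top\Lambda^{\rm in}p^{\rm in}-\delta\ell^b_y$, which gives (6).

The multiplier $\chi_i\delta y_i$ vanishes at the inflow boundary and yields

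$$\|\delta y^{\rm out}\|^2\le C\Big(\|\delta y(t_0)\|^2+\int_I\big(\|\delta y\|^2+\|\delta y\|\|\delta u\|\big)dt\Big).$$

Now (7) follows from $\int_I\|\delta y\|^2dt\le|I|\,\|\delta y\|_E^2$ and (5). ∎

We next construct the barrier. By Assumption 1, there is $C_0\ge1$ such that, for all $(t,x)$ and $y,\pi\in\mathbb R^d$, both

$$\big|\ell_y-f_y^\top\pi-(\partial_xA)\pi\big|_\infty\quad\text{and}\quad\big|(\Lambda^{\rm out})^{-1}(G_y^\top\Lambda^{\rm in}\pi-\ell_y^b)\big|_\infty$$

are at most $C_0(1+|\pi|_\infty)$. Define

$$m_i(t,x)=e^{\alpha(T-t)+\sigma\chi_i(x)},\qquad\sigma=\log(2C_0),\qquad\alpha=1+\sigma\overline\lambda+4C_0^2.\tag{8}$$

Then $1\le m_i\le M:=e^{\alpha T+\sigma}$. The barrier does not depend on the partition.

**Lemma 2.** *If $p$ solves (3) on $I$ along any state and $|p_i(t_1)|\le m_i(t_1)$ for all $i$, then*

$$|p_i(t,x)|\le e^{-(t_1-t)}m_i(t,x),\qquad t_0\le t\le t_1,\tag{9}$$

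*including the traces. Moreover, solutions of (1) and their traces are bounded in terms of the $L^\infty$-norms of $y(t_0)$ and $w$.*

*Proof.* Write the right-hand side of (9) as $\bar m_i=\mu(t)e^{\sigma\chi_i}$, where $\mu\ge1$. It suffices to show that the Picard map for (3) preserves the closed set of pairs with $|\pi_i|\le\bar m_i$ and $|\pi_i^{\rm in}|\le\mu$. The image $p$ of such a pair satisfies

$$|p_i^{\rm out}|\le2C_0\mu=\bar m_i^{\rm out},\qquad|(\partial_t+\lambda_i\partial_x)p_i|\le2C_0e^\sigma\mu\le4C_0^2\bar m_i .$$

On the other hand,

$$(\partial_t+\lambda_i\partial_x)\bar m_i=(1-\alpha+\sigma|\lambda_i|)\bar m_i\le-4C_0^2\bar m_i.$$

Thus $\bar m_i\pm p_i$ is nonincreasing along characteristics. It is nonnegative where they end, namely at $t=t_1$ or $\chi_i=1$. This proves (9).

For the state, use the same argument forward in time with $Re^{\alpha't+\sigma'(1-\chi_i)}$. Here, $R\ge1$ bounds $y(t_0)$, and $\alpha',\sigma'$ are formed as in (8) from the linear growth constant of the right-hand sides of (1). ∎

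Let $J_I$ be the part of (2) on $I$. Take solutions $y,\hat y$ of (1) on $I$ and a solution $p$ of (3) along $y$. Testing the equation for $\delta y$ with $p$ gives

$$J_I(\hat w,\hat y)-J_I(w,y)=\langle p(t),\delta y(t)\rangle\Big|_{t_0}^{t_1}+\langle\nu w-\mathcal Bp,\delta w\rangle+\frac\nu2\|\delta w\|^2+\mathcal R,\tag{10}$$

where, with derivatives evaluated at $y$,

$$\begin{aligned}\mathcal R={}&\int_I\!\int_0^1\big(\delta\ell-\ell_y\cdot\delta y-p\cdot(\delta f-f_y\delta y)\big)\,dx\,dt\\&+\int_I\big(\delta\ell^b-\ell^b_y\cdot\delta y^{\rm out}-\Lambda^{\rm in}p^{\rm in}\cdot(\delta G-G_y\delta y^{\rm out})\big)\,dt .\end{aligned}$$

If (9) holds, then $|\mathcal R|\le C\|\delta y\|_*^2$.

Let $y[w]$ and $p[w]$ be the global state and adjoint of a control $w$, and let $j(w)=J(w,y[w])$. By (10) and Lemmas 1 and 2, $j$ has the Lipschitz continuous gradient $\nabla j(w)=\nu w-\mathcal Bp[w]$. For $w\in W_{\rm ad}$, we define the stationarity defect

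$$\varrho(w)=\operatorname{dist}\big(-\nabla j(w),N_{W_{\rm ad}}(w)\big).$$

It is lower semicontinuous and vanishes exactly at the solutions of the optimality system.

**Example 1** (Tracking costs and friction terms). Suppose that all admissible states and their traces lie in a fixed ball. By Lemma 2, this is automatic under Assumption 1 (i) if $W_{\rm ad}$ is bounded in $L^\infty$. Cutting off $f,G,\ell,\ell^b$ outside a larger ball changes neither $j$ nor $\nabla j$ on $W_{\rm ad}$. After this cut-off, our results cover quadratic tracking of $y$ and $y^{\rm out}$ with bounded targets. Given the a priori bound, they also cover terms such as $|s|s$ in networks of strings or gas pipes.

## 3. TIME-DOMAIN DECOMPOSITION

The transmission data are $\phi=(\phi_k^-,\phi_k^+)_{k=1}^K\in H^{2K}$. The method of [11] solves (1), (3), (4) separately on each $I_k$, with $y(0)=y_{\rm ini}$, $p(T)=0$, and

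$$y(T_k^-)+\beta p(T_k^-)=\phi_k^-,\qquad y(T_k^+)-\beta p(T_k^+)=\phi_k^+ .\tag{11}$$

Let $(w^n,y^n,p^n)$ be the piecewise solution for $\phi^n$. In view of (11), the update rule [11, (14)] reads

$$\begin{aligned}\phi_k^{-,n+1}&=\varepsilon\phi_k^{-,n}+(1-\varepsilon)\big(\phi_k^{+,n}+2\beta p^n(T_k^+)\big),\\ \phi_k^{+,n+1}&=\varepsilon\phi_k^{+,n}+(1-\varepsilon)\big(\phi_k^{-,n}-2\beta p^n(T_k^-)\big).\end{aligned}\tag{12}$$

We keep (12) and replace (11) by

$$p(T_k^-)=\operatorname{sat}_k\Big(\frac{\phi_k^--y(T_k^-)}\beta\Big),\qquad y(T_k^+)-\beta p(T_k^+)=\phi_k^+,\tag{13}$$

where $\operatorname{sat}_k$ projects the $i$th component pointwise onto $[-m_i(T_k,x),m_i(T_k,x)]$. The slack $s_k=\phi_k^--y(T_k^-)-\beta p(T_k^-)$ measures the deviation from (11). It satisfies

$$s_{ki}(x)\ne0\quad\Longrightarrow\quad p_i(T_k^-,x)=m_i(T_k,x)\operatorname{sign}s_{ki}(x).\tag{14}$$

**Remark 1.** By (9), $|p_i[w](T_k)|<m_i(T_k)$ for every control $w$. Every stationary point therefore defines a fixed point of (12), (13) with zero slack.

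To identify the virtual control problems, we introduce the Huber functional

$$\Psi_k(z)=\min_{s\in H}\Big(\frac1{2\beta}\|z-s\|^2+\sum_i\int_0^1m_i(T_k,x)|s_i|\,dx\Big).$$

It is convex and has the $1/\beta$-Lipschitz gradient $\operatorname{sat}_k(z/\beta)$. On $I_k$, we consider

$$\begin{aligned}\min_{g\in H,\;w\in W_k}\quad&J_{I_k}(w,y)+\Psi_{k+1}\big(\phi_{k+1}^--y(T_{k+1})\big)+\frac1{2\beta}\|g\|^2\\ \text{s.t.}\quad&\text{(1) on }I_k,\qquad y(T_k)=\phi_k^++g .\end{aligned}\tag{15}$$

For $k=0$, there is no $g$ and $y(0)=y_{\rm ini}$. For $k=K$, there is no $\Psi$-term.

If (9) holds on $I_k$, then (7) gives $|\mathcal R|\le C_1(\|\delta y(T_k)\|^2+|I_k|^{1/2}\|\delta w\|^2)$ with $C_1\ge1$ independent of $\nu$ and the partition. We set $L=2C_1$ and $\tau_0=(\nu/(4C_1))^2$. For $|I_k|\le\tau_0$, we obtain

$$|\mathcal R|\le\frac L2\|\delta y(T_k)\|^2+\frac\nu4\|\delta w\|^2 .\tag{16}$$

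**Theorem 1.** *Let Assumption 1 hold, $\max_k|I_k|\le\tau_0$, and $0<\beta<1/L$. For every $\phi\in H^{2K}$, the problems (15) are strongly convex in $(g,w)$. The local systems (1), (3), (4), (13) are their optimality systems, with $g=\beta p(T_k^+)$, and have unique solutions.*

*Proof.* Given $(g,w)$, let $p$ solve (3) with the terminal value from (13), or with $p(T)=0$ if $k=K$. Then (9) and (16) hold. For $k<K$, the increment of the $\Psi$-term plus $\langle p(T_{k+1}),\delta y(T_{k+1})\rangle$ lies between $0$ and $\|\delta y(T_{k+1})\|^2/(2\beta)$. By (10), the increment of the objective is therefore

$$\langle g/\beta-p(T_k),\delta g\rangle+\langle\nu w-\mathcal Bp,\delta w\rangle+\mathcal R',$$

where (16) and (5) give

$$\frac{1-\beta L}{2\beta}\|\delta g\|^2+\frac\nu4\|\delta w\|^2\le\mathcal R'\le C_\beta\big(\|\delta g\|^2+\|\delta w\|^2\big).$$

The objective is thus differentiable and strongly convex. Its unique minimizer is characterized by $g=\beta p(T_k)$ and (4). ∎

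## 4. CONVERGENCE FOR NONLINEARITIES OF ARBITRARY SIZE

We work under the hypotheses of Theorem 1 and let $\varepsilon\in(0,1)$. To the local solution for $\phi$ we assign $\xi,q\in H^{2K}$ and a penalized cost $F$:

$$\xi_k=\big(y(T_k^-)+s_k,\;y(T_k^+)\big),\qquad q_k=\big(p(T_k^-),\,-p(T_k^+)\big),$$

$$F=J(w,y)+\sum_{k,i}\int_0^1m_i(T_k,x)|s_{ki}|\,dx .$$

Then $\phi=\xi+\beta q$. Let $P$ be the orthogonal projection that replaces both entries at each breakpoint by their mean, and let $P^\perp=\mathrm{Id}-P$. Since $P-P^\perp$ exchanges the two entries, (12) reads $\phi^{n+1}=\varepsilon\phi^n+(1-\varepsilon)(P-P^\perp)(\xi^n-\beta q^n)$. Equivalently,

$$\phi^{n+1}=\phi^n-\theta r^n,\qquad r=P^\perp\xi+\beta Pq,\qquad\theta=2(1-\varepsilon)\in(0,2).\tag{17}$$

**Proposition 1.** *(i) Let $\hat w\in W_{\rm ad}$, let $\hat y$ be a piecewise solution of (1) for $\hat w$ with $\hat y(0)=y_{\rm ini}$, and let $\hat s\in H^K$ be arbitrary. With $\hat\xi,\hat F$ defined as above, every local solution satisfies*

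$$\hat F-F\ge\langle q,\delta\xi\rangle-\frac L2\|\delta\xi\|^2+\frac\nu4\|\delta w\|^2.\tag{18}$$

*(ii) Any two local solutions satisfy*

$$\frac\nu2\|\delta w\|^2\le\langle\delta q,\delta\xi\rangle+L\|\delta\xi\|^2,\tag{19}$$

$$\|\delta q\|\le\Gamma\big(\|P\delta q\|+\|\delta\xi\|\big),\qquad\Gamma=C_2K,\tag{20}$$

*where $C_2\ge1$ is independent of the partition, $\beta$, and $W_{\rm ad}$.*

*Proof.* By (14) and $|p_i(T_k^-)|\le m_i(T_k)$, we have $m_i(T_k)(|\hat s_{ki}|-|s_{ki}|)\ge p_i(T_k^-)\delta s_{ki}$. Integrate these inequalities and add them to the sum of (10) over all subintervals. Then (4) and (16) give (18). Exchanging the two solutions and adding gives (19).

Summing (7) over the subintervals and using (19), we find

$$\|\delta y\|_*^2\le C\big(\|\delta\xi\|^2+\|\delta\xi\|\|\delta q\|\big).$$

Moreover, $\sum_k\|[\delta p]_k\|\le\sqrt{2K}\|P\delta q\|$ and $\|\delta q\|\le\sqrt{2K}\|\delta p\|_E$. Hence (6) on $(0,T)$ yields

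$$\|\delta q\|\le C\Big(K\|P\delta q\|+\sqrt K\|\delta\xi\|+\sqrt{K\|\delta\xi\|\|\delta q\|}\Big).$$

Young's inequality gives (20). ∎

Without controllability, $q$ need not be a Lipschitz function of $\xi$. Estimate (20) is the substitute for this missing smoothness. From now on, we assume

$$0<\beta\le\frac{\theta(2-\theta)}{2000\,L\Gamma^2}=c_0\frac{\varepsilon(1-\varepsilon)}{K^2},\qquad c_0:=\frac1{500\,LC_2^2},\tag{21}$$

which implies $\beta L\le1/2$. We define

$$\mathcal L^n=F^n-\langle q^n,P^\perp\xi^n\rangle,\qquad V^n=\mathcal L^n+\frac{c_1}\beta\|r^n\|^2,\qquad c_1=\frac{25\Gamma^2}{2-\theta}.$$

**Proposition 2.** *For all $n$,*

$$V^{n+1}\le V^n-\frac{\theta}{2\beta}\|r^n\|^2.\tag{22}$$

*Proof.* We omit the index $n$ and write $\Delta$ for increments from $n$ to $n+1$. Split $r=e+h$ orthogonally, with $e=P^\perp\xi$ and $h=\beta Pq$. By (17), $\Delta\xi+\beta\Delta q=-\theta r$, that is,

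$$P\Delta\xi=-\theta h-\Delta h,\qquad\beta P^\perp\Delta q=-\theta e-\Delta e.\tag{23}$$

By (19), $(1-\beta L)\|\Delta\xi\|^2\le-\theta\langle r,\Delta\xi\rangle$, so $\|\Delta\xi\|\le2\theta\|r\|\le4\|r\|$. Furthermore, (23) and (19) give

$$\theta\langle r,\Delta r\rangle+\|\Delta r\|^2=-\beta\langle\Delta q,\Delta\xi\rangle\le4\theta^2\beta L\|r\|^2 .$$

Consequently,

$$\|r^{n+1}\|^2-\|r\|^2\le-\frac{2-\theta}\theta\|\Delta r\|^2+16\beta L\|r\|^2.\tag{24}$$

Inequality (18), based at the iterate $n+1$, gives $\Delta F\le\langle q^{n+1},\Delta\xi\rangle+8L\|r\|^2$. Also, $\Delta\langle q,e\rangle=\langle q^{n+1},\Delta e\rangle+\langle\Delta q,e\rangle$. Using (23), we get

$$\begin{aligned}\beta\Delta\mathcal L&\le-\langle h+\Delta h,\theta h+\Delta h\rangle+\langle\theta e+\Delta e,e\rangle+8\beta L\|r\|^2\\&\le-\theta\|r\|^2+2\theta\|e\|^2+3\|r\|\|\Delta r\|+8\beta L\|r\|^2 .\end{aligned}$$

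To control $e$, we combine (23) and (20):

$$\theta\|e\|\le\|\Delta e\|+\beta\|\Delta q\|\le2\Gamma\|\Delta r\|+4\Gamma\beta\|r\|.$$

Together with $3\|r\|\|\Delta r\|\le\frac\theta4\|r\|^2+\frac9\theta\|\Delta r\|^2$, this yields

$$\beta\Delta\mathcal L\le\Big(-\frac{3\theta}4+8\beta L+\frac{64\Gamma^2\beta^2}\theta\Big)\|r\|^2+\frac{25\Gamma^2}\theta\|\Delta r\|^2 .$$

Adding $c_1$ times (24) cancels the last term. By (21),

$$16c_1\beta L+8\beta L+\frac{64\Gamma^2\beta^2}\theta\le\frac\theta5+\frac\theta{125}+\frac\theta{1000}<\frac\theta4,$$

which proves (22). ∎

We now use the barrier a second time, to bound the states.

**Proposition 3.** *If $\phi^0$ is bounded, then $\phi^n,s^n,w^n,y^n,p^n$ and the traces of $y^n,p^n$ are bounded in $L^\infty$, uniformly in $n$.*

*Proof.* Lemma 2 bounds $p^n$. Then (4) and Assumption 1 (ii) bound $w^n$. Write $\phi_k^{\mp}=a_k\pm b_k$. The update (12) becomes

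$$\begin{aligned}a_k^{n+1}&=a_k^n+(1-\varepsilon)\beta\big(p^n(T_k^+)-p^n(T_k^-)\big),\\ b_k^{n+1}&=(2\varepsilon-1)b_k^n+(1-\varepsilon)\beta\big(p^n(T_k^+)+p^n(T_k^-)\big).\end{aligned}$$

Since $|2\varepsilon-1|<1$, all $b_k^n$ are bounded by some $\bar b$.

We proceed by induction on $k$. Lemma 2 bounds the states on $I_0$. Suppose that $|y^n(T_k^-)|_\infty\le Y$ for all $n$. At a point where $a_{ki}^n>Y+\bar b+\beta M$, condition (13) and Lemma 2 give

$$p_i^n(T_k^-)=m_i(T_k)\ge p^n_i(T_k^+).$$

Hence $a_{ki}^{n+1}\le a_{ki}^n$ there. At any point, one step changes $a_{ki}^n$ by at most $2\beta M$. With the symmetric argument from below, we conclude

$$\|a_k^n\|_{L^\infty}\le\max\big\{\|a_k^0\|_{L^\infty},\;Y+\bar b+3\beta M\big\}.$$

This bounds $\phi_k^{\pm,n}$, $s_k^n$, and $y^n(T_k^+)$. Lemma 2 then bounds $y^n$ on $I_k$, including $y^n(T_{k+1}^-)$. ∎

From here on, constants may also depend on the partition, $W_{\rm ad}$, $y_{\rm ini}$, $\beta$, $\varepsilon$, and the bounded initial guess $\phi^0$, but not on $n$. By Proposition 3, $V^n$ is bounded below. Thus $V^n$ decreases to a limit $j_\infty$, and (22) gives $\sum_n\|r^n\|^2<\infty$.

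It remains to show that $r^n$ controls the slack. Where $s^n_{ki}\ne0$, we have $|p_i^n(T_k^-)|=m_i(T_k)\ge1$ by (14), whereas $|p_i^n(T_k^+)|\le e^{-|I_k|}m_i(T_k)$ by (9). The jump of $p_i^n$ is therefore at least $1-e^{-|I_k|}$ in modulus on this set. Since $\|[p^n]_k\|\le\sqrt2\|r^n\|/\beta$, Chebyshev's inequality and Proposition 3 give

$$\operatorname{meas}\{x:s_k^n(x)\ne0\}+\|s_k^n\|^2\le C\|r^n\|^2.\tag{25}$$

It follows that $\|[y^n]_k\|\le\sqrt2\|P^\perp\xi^n\|+\|s_k^n\|\le C\|r^n\|$. Moreover, (4) implies $\varrho(w^n)\le\|\mathcal B(p^n-p[w^n])\|$. Applying (5) and (6), we arrive at

$$\|y^n-y[w^n]\|_E+\|p^n-p[w^n]\|_E+\varrho(w^n)\le C\|r^n\|=\frac C\theta\|\phi^{n+1}-\phi^n\|.\tag{26}$$

Estimates (25) and (26) also give $|V^n-j(w^n)|\le C\|r^n\|$. Finally, the measures in (25) are summable, so the Borel–Cantelli lemma applies. We have proved the main result.

**Theorem 2.** *Let Assumption 1 hold. There are $\tau_0,c_0>0$, independent of the partition, $W_{\rm ad}$, and $y_{\rm ini}$, with the following property. Suppose that*

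$$\max_k|I_k|\le\tau_0,\qquad0<\varepsilon<1,\qquad0<\beta\le c_0\,\varepsilon(1-\varepsilon)/K^2 .$$

*Then, for every bounded $\phi^0$, the iteration (12), (13) is well defined and uniformly bounded in $L^\infty$. Moreover:*

*(i) The a posteriori estimate (26) holds, and*

$$\sum_{n=0}^\infty\Big(\|y^n-y[w^n]\|_E^2+\|p^n-p[w^n]\|_E^2+\varrho(w^n)^2\Big)<\infty .$$

*In particular, the interface jumps are square summable, $\varrho(w^n)\to0$, and $\min_{n\le N}\varrho(w^n)=o(N^{-1/2})$.*

*(ii) The costs $j(w^n)$ converge to a limit $j_\infty$, and every strong cluster point of $(w^n)$ is stationary.*

*(iii) For almost every $x$, the original transmission conditions (11) hold at $x$ for all but finitely many $n$.*

**Remark 2.** The theorem does not assume that an optimal control exists. It also does not assert that strong cluster points exist, although they do if $W_{\rm ad}$ is compact.

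## 5. CONVERGENCE OF THE ENTIRE SEQUENCE AND RATES

We keep the hypotheses of Theorem 2. In addition, we assume that there are $\omega\in[1/2,1)$ and $\eta,C>0$ such that

$$(j(w)-j_\infty)^\omega\le C\varrho(w)\tag{27}$$

for all $w\in W_{\rm ad}$ with $0<j(w)-j_\infty<\eta$ and $\varrho(w)<\eta$.

Apply (18) at the iterate $n$, with $\hat w=w^n$, $\hat y=y[w^n]$, and $\hat s=0$. Then $P^\perp\hat\xi=0$, and $\|\delta\xi\|\le C\|r^n\|$ by (25) and (26). Hence

$$j(w^n)\ge\mathcal L^n+\langle Pq^n,\delta\xi\rangle-\frac L2\|\delta\xi\|^2\ge V^n-C\|r^n\|^2 .$$

Put $E_n=V^n-j_\infty\ge0$. If some $E_n$ vanishes, then $r^n=0$ by (22), and the iteration has reached a fixed point. Otherwise, the last estimate, (27), and (26) give $E_n^\omega\le C\|r^n\|$ for large $n$. From (22) and the concavity of $t^{1-\omega}$, we obtain, with some $c>0$,

$$E_n-E_{n+1}\ge cE_n^{2\omega},\qquad E_n^{1-\omega}-E_{n+1}^{1-\omega}\ge(1-\omega)\frac{E_n-E_{n+1}}{E_n^\omega}\ge c\|r^n\|.$$

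The second inequality shows $\sum_{l\ge n}\|r^l\|\le CE_n^{1-\omega}$. The first gives geometric decay of $E_n$ if $\omega=1/2$. If $\omega>1/2$, it gives $E_{n+1}^{1-2\omega}-E_n^{1-2\omega}\ge(2\omega-1)c$ by convexity, and thus $E_n=O(n^{-1/(2\omega-1)})$.

The proof of Proposition 2 shows $\|\Delta\xi\|+\beta\|\Delta q\|\le C\|r^n\|$. Hence $\|w^{n+1}-w^n\|\le C\|r^n\|$ by (19). Together with (26) and Lemma 1, this proves the following.

**Theorem 3.** *Under the hypotheses of Theorem 2 and (27), the controls $w^n$ converge to a stationary point $w^*$. The error*

$$\|w^n-w^*\|+\|y^n-y[w^*]\|_E+\|p^n-p[w^*]\|_E$$

*decays geometrically if $\omega=1/2$, and is $O(n^{-(1-\omega)/(2\omega-1)})$ otherwise.*

**Corollary 1.** *Let the hypotheses of Theorem 2 hold.*

*(i) If $j$ is strongly convex on $W_{\rm ad}$, the iteration converges geometrically to the unique optimal control. This applies if $\nu$ is sufficiently large. It also applies for any given $\nu>0$ if $\ell,\ell^b$ are convex in $y$ and the Lipschitz constants of $f_y,G_y$ are sufficiently small.*

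*(ii) Let $W_{\rm ad}$ be the convex hull of finitely many bounded controls, and let $R$ bound all admissible states and their traces. Suppose that $f,G,\ell,\ell^b$ agree, for $|y|_\infty<R+1$, with polynomials in $y$ with bounded coefficients. Then the entire sequence converges to a stationary point, at least at an algebraic rate, whatever the size of the coefficients.*

*Proof.* (i) Strong convexity with modulus $\kappa$ gives $j(w)-\min_{W_{\rm ad}}j\le\varrho(w)^2/(2\kappa)$. This implies (27) with $\omega=1/2$. In (10) on $(0,T)$, we have $\mathcal R\ge-C\|\delta w\|^2$ with $C$ independent of $\nu$. For convex costs, $C$ can be taken proportional to the Lipschitz constants of $f_y$ and $G_y$. This gives both sufficient conditions.

(ii) The Picard map $\mathcal T$ for (1) is polynomial in $(w,y,y^{\rm out})$ when the last two arguments range over the open $L^\infty$-ball of radius $R+1$. Let $\mathcal T'$ be its derivative in these two arguments. The equation $z-\mathcal T'z=\zeta$ is a linear hyperbolic system for $z-\zeta$ with bounded coefficients and sources. By Lemmas 1 and 2, $\mathrm{Id}-\mathcal T'$ is therefore invertible on $L^\infty\times L^\infty$. The analytic implicit function theorem shows that $j$ is analytic near $W_{\rm ad}$ in the finite-dimensional span of $W_{\rm ad}$.

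We now use [3, Theorem 3.1]. It states that a subanalytic function $\Phi$ on a Euclidean space, which has a closed domain and is continuous on it, satisfies

$$|\Phi-\Phi(a)|^\omega\le C\operatorname{dist}(0,\partial\Phi)$$

near each critical point $a$, with some $\omega\in[0,1)$. Apply this to $j$ plus the indicator function of $W_{\rm ad}$, for which the distance equals $\varrho$. Finitely many of the resulting neighborhoods cover the compact set $\{j=j_\infty,\ \varrho=0\}$. By compactness and lower semicontinuity, they contain all admissible $w$ for which $|j(w)-j_\infty|+\varrho(w)$ is small. Taking the largest exponent, and at least $1/2$, gives (27). ∎

## 6. THE ITERATION WITHOUT SATURATION

We return to the original method (11), (12), with an arbitrary partition, $\beta>0$, and $\varepsilon\in(0,1)$. Only Assumption 1 (i) is imposed, so quadratic tracking with unconstrained controls is included. Let $\ell,\ell^b$ be convex in $y$. Let $(w^*,y^*,p^*)$ solve the optimality system, with $p^*$ and its inflow trace bounded by $M_*$. Suppose that, for some $\eta\le1$,

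$$|f_y(\hat y)-f_y(y)|+|G_y(\hat y)-G_y(y)|\le\eta\min\{1,|\hat y-y|\}\qquad\text{for all }y,\hat y\in\mathbb R^d.\tag{28}$$

Formula (17) remains valid with $s=0$. Tildes denote the errors with respect to the starred solution, where $\phi^*=\xi^*+\beta q^*$. Then $r=P^\perp\tilde\xi+\beta P\tilde q$, and (5), (6) give

$$\|\tilde y\|_E+\|\tilde p\|_E+\|\tilde\phi\|\le C\big(\|r\|+\|\tilde w\|\big).\tag{29}$$

Sum (10) over the subintervals, once based at the iterate and once at the solution, and add the results. The Taylor remainders of the costs are nonnegative. Those of $f$ are bounded by $\eta\min\{|\tilde y|,|\tilde y|^2\}$, and the adjoints multiplying them by $CM_*+|\tilde p|$. The same holds for $G$ and the traces. With (4) and (29), we find

$$\langle\tilde q,\tilde\xi\rangle\ge\nu\|\tilde w\|^2-C\eta\big(\|r\|^2+\|\tilde w\|^2\big).$$

Since $\langle\tilde\phi,r\rangle=\|r\|^2+\beta\langle\tilde q,\tilde\xi\rangle$, the update (17) gives the energy identity underlying [11, 13]:

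$$\|\tilde\phi^{n+1}\|^2=\|\tilde\phi^n\|^2-\theta(2-\theta)\|r^n\|^2-2\theta\beta\langle\tilde q^n,\tilde\xi^n\rangle .$$

For small $\eta$, the right-hand side is at most $\|\tilde\phi^n\|^2-c(\|r^n\|^2+\|\tilde w^n\|^2)$ with $c>0$. By (29), $\|\tilde\phi^n\|$ decays geometrically. So do $\|r^n\|+\|\tilde w^n\|\le C\|\tilde\phi^n\|$ and, again by (29), the other errors. This proves the next theorem.

**Theorem 4.** *Let Assumption 1 (i) hold, let $\ell,\ell^b$ be convex in $y$, and let $(w^*,y^*,p^*)$ be as above. Fix a partition, $\beta>0$, and $\varepsilon\in(0,1)$. There is $\eta_0>0$ such that, if (28) holds with $\eta\le\eta_0$, every sequence of local solutions generated by (11), (12) converges geometrically to $(w^*,y^*,p^*)$ in the norms of Theorem 3. The threshold $\eta_0$ depends on $f$ and $G$ only through $M_*$ and the bounds on $f_y,G_y$.*

This allows pure boundary control, and control constraints together with nonlinearities. Solvability of the unsaturated local systems is not asserted. The smallness of $\eta$ cannot be dropped, even if all virtual control problems are solved to global optimality.

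**Example 2** (A cycle for every $\beta$). Let $d=2$, $\lambda_1=\lambda_2=1$, $T=3$, and $T_k=k$. Let $f,\ell,\ell^b,B,D,y_{\rm ini}$ vanish, and let the controls be unconstrained. Put $G(t,y)=S(y_1)$ for $1<t<2$ and $G=0$ otherwise. Here, $S=(S_1,S_2)$ is smooth, $S_1$ is odd, $S_2$ is even, and

$$S_1(z)=\frac{100-5z}8\ \ (z\ge3),\qquad S_2(z)=10\ \ (|z|\le3),\qquad S_2(z)=0\ \ (|z|\ge4).$$

Assumption 1 holds, $j(w)=\frac\nu2\|w\|^2$, and $p^*=0$. Every local solution satisfies

$$y(T_1^-)=0,\qquad y(T_2^-)=S(y_1(T_1^+)),\qquad p(T_2^+)=0.$$

Take $\varepsilon=1/2$ and, with $e_1=(1,0)$, the constant data

$$\phi=(\phi_1^-,\phi_1^+,\phi_2^-,\phi_2^+)=(-3,-1,2,-6)\,e_1 .$$

The unsaturated virtual control problem on $I_1$ has the terminal penalty $\|\cdot\|^2/(2\beta)$. For each $x$, it minimizes

$$(z_1+1)^2+z_2^2+(S_1(z_1)-2)^2+S_2(z_1)^2$$

over $z=y(T_1^+,x)$, independently of $\beta$. We distinguish three ranges.

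- For $z_1\ge3$, the value is $89+\frac{89}{64}(z_1-4)^2+z_2^2+S_2(z_1)^2$.
- For $|z_1|\le3$, it is at least $100$.
- For $z_1\le-3$, we have $5(z_1+1)+8(S_1(z_1)-2)=-111$, so it is at least $111^2/89>89$.

The unique minimizer is therefore $z=4e_1$. This gives

$$\xi=(0,4,10,-6)\,e_1,\qquad\beta q=(-3,-5,-8,0)\,e_1,\qquad r=(-6,-2,4,-12)\,e_1=2\phi .$$

By (17), $\phi$ is mapped to $-\phi$. By symmetry, $-\phi$ is mapped back to $\phi$. The state jump at $T_1$ thus has norm $4$ in every step, for every $\beta>0$ and $\nu>0$. In contrast, if $\nu$ is so large that $\tau_0\ge1$ and $\beta$ satisfies (21), the saturated iteration converges geometrically from the same data by Corollary 1 (i).

## 7. CONCLUSION

Saturating one transmission condition removes the need for small nonlinearities, distributed controls, and distributed tracking in the convergence analysis, and it admits control constraints. In exchange, we need bounded cost gradients, short subintervals, under-relaxation, and $\beta\le c_0\varepsilon(1-\varepsilon)/K^2$. Under these conditions the iterates are asymptotically stationary, and under a Łojasiewicz inequality they converge with a rate. Example 2 shows that the corresponding statement is false for the original iteration. We do not know whether the order $K^{-2}$ is sharp, or whether the entire sequence converges without (27).
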